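# BETA KERNEL SMOOTHERS FOR ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper studies a smoother with non-negative weights, based on a Beta(2,2) kernel whose support moves with the design. The regression function is defined on a convex body in $\mathbb R^d$. The error variances are known, as are bounds on the gradient and on its Lipschitz constant. For normal errors and any fixed design with at least two distinct points, the maximal mean integrated squared error is at most a polynomial in $d$ times the minimax risk of that design over all estimators, plus an explicit boundary term. Up to a factor $9d$, no smoother with non-negative weights avoids this term. For curves, the least risk attainable with non-negative weights is found in closed form, up to absolute constants. For well-spread designs on a convex polytope and bounded variances, the rate $n^{-4/(d+4)}$ is attained when $d\le12$, and 12 cannot be increased.

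*Key words and phrases:* Beta kernels, boundary effects, irregular design, mean integrated squared error, minimax risk, non-negative weights.

## 1. Introduction

A smoother whose weights are non-negative and sum to one keeps its estimates within the range of the responses. The local linear smoother lacks this property, as it uses negative weights to extrapolate wherever the design is one-sided. It is natural to ask how much accuracy is lost by forbidding such weights.

Chen (2000), extending Brown and Chen (1999), showed that nothing is lost in rate when the design on $[0,1]$ has a Lipschitz density bounded away from zero. His beta kernel smoothers have non-negative weights, no boundary bias and mean integrated squared error (MISE) of order $n^{-4/5}$. Daayeb et al. (2025) carried the expansion to regular designs on the $d$-dimensional simplex and obtained the optimal rate for $d\le3$. Local linear versions, which allow negative weights, were studied by Chen (2002) and Genest and Ouimet (2024). Bertin and Klutchnikoff (2011) gave minimax results for beta kernel density estimators.

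Irregular designs have been treated in another line of work. Guerre (2000) and Gaïffas (2005) obtained design-dependent pointwise rates, and Schmidt-Hieber and Zamolodtchikov (2024) obtained local rates for Lipschitz functions. Antoniadis, Pensky and Sapatinas (2014) found global rates, with no restriction on the estimator, for design densities with isolated zeros.

This paper removes the design density from Chen's optimality result. We consider functions on a convex body with known bounds on the first two derivatives, known error variances, and any fixed design with at least two distinct points. For normal errors, one beta kernel smoother attains the minimax MISE of the given design up to a factor depending only on $d$, apart from a boundary term. A matching lower bound shows that this term is the cost of non-negativity. The result holds for each sample size, and allows gaps, clusters and arbitrary variances. It has no pointwise counterpart: near the edge of a gap, non-negative weights can be worse by an unbounded factor. We show that such points are never numerous enough to change the order of the integral.

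The construction uses known ideas. Minimising a finite-sample risk bound over the weights, and solving the problem by duality, is the method of Sacks and Ylvisaker (1978) and Donoho (1994). Related problems with non-negative weights appear in Anava and Levy (2016) and Abadie and L'Hour (2021). Müller and Song (1993) and Mammen and Marron (1997) shifted kernels to correct their centre of mass. The contribution here is the comparison of integrated risks for every design.

Section 2 defines the estimator. Its pointwise risk is found in Section 3, and the main result is given in Section 4. Section 5 compares it with smoothers having signed weights, with a nearly sharp constant. Section 6 treats curves on $[0,1]$ and returns to Chen's setting. Section 7 treats polytopes. The longer derivations are in the Appendix.

## 2. A Beta Kernel Estimator with Moving Support

Let $\Omega\subset\mathbb R^d$ be compact and convex, with non-empty interior and diameter $D$. We observe
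$$y_i=m(x_i)+\epsilon_i,\qquad i=1,\dots,n.\tag{2.1}$$
Let $\mathcal M$ be the class of $m\in C^1(\Omega)$ with $|\nabla m|\le A$ and $|\nabla m(s)-\nabla m(t)|\le L|s-t|$. Our standing assumptions are

$$\begin{aligned}
&\text{(i) } m\in\mathcal M,\text{ where } L>0 \text{ and } A\ge LD;\\
&\text{(ii) the } \epsilon_i \text{ are uncorrelated, with mean zero and variances } \sigma_i^2>0;\\
&\text{(iii) the } x_i \text{ are fixed points of } \Omega,\text{ not all equal.}
\end{aligned}\tag{2.2}$$

A *smoother* is an estimator $\sum_i w_i(x)y_i$ whose weights are measurable and do not depend on the responses. It is *non-negative* if all its weights are non-negative. We write $B(z,\rho)$ for an open ball and $\bar B(z,\rho)$ for its closure, and put
$$N(E)=\sum_{x_i\in E}\sigma_i^{-2},\qquad \|g\|^2=\sum_i\sigma_i^{-2}g^2(x_i).$$
Integrals without limits are over $\Omega$.

The kernels are
$$K_{z,\rho}(t)=\tfrac L2\,(\rho^2-|t-z|^2)_+ .$$
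For $d=1$ this is a multiple of the Beta(2,2), or Epanechnikov, density on $[z-\rho,z+\rho]$. Chen fixes the support of the beta density and varies its shape parameters. We fix the shape parameters and vary the support.

To smooth at $x$, choose $(z,\rho)$ to maximise
$$F(x;z,\rho)=\frac{K_{z,\rho}^2(x)}{1+\|K_{z,\rho}\|^2}\quad\text{subject to}\quad |z-x|\le A/L,\ \ \rho>0.\tag{2.3}$$
Denote the maximum by $r_+(x)$. The estimator is
$$\hat m(x)=\frac{\sum_i\sigma_i^{-2}K_{z,\rho}(x_i)\,y_i}{\sum_i\sigma_i^{-2}K_{z,\rho}(x_i)}.\tag{2.4}$$
We show in the Appendix that the maximum is attained, that the denominator is positive, and that the weights are unique and continuous in $x$. The constant $L$ plays the part of the smoothing parameter. We do not study its choice from the data.

## 3. Local Properties

For a probability vector $w$, let $\mu_1=\sum w_i(x_i-x)$ and $\mu_2=\sum w_i|x_i-x|^2$. By Taylor's theorem, the mean squared error of $\sum w_iy_i$ at $x$ is at most
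$$U(w,x)=\big(A|\mu_1|+\tfrac L2\mu_2\big)^2+\sum_iw_i^2\sigma_i^2\tag{3.1}$$
for every $m\in\mathcal M$. The Appendix shows that the weights in (2.4) minimise this bound, and that
$$\sup_{m\in\mathcal M}MSE\{\hat m(x)\}\le\min_wU(w,x)=r_+(x).\tag{3.2}$$
It also shows that $\mu_1=0$ whenever $|z-x|<A/L$. The gradient of $m$ then does not enter the bias.

As in the work on irregular designs cited above, we measure the local richness of the design by
$$h(x)=\sup\{h>0:\ L^2h^4N(B(x,h))\le1\}.$$
Since $B(x',h-|x-x'|)\subset B(x,h)$, the function $h$ is 1-Lipschitz. It is bounded below by $h_0=\{L^2N(\Omega)\}^{-1/4}$. At $h=h(x)$,
$$L^2h^4N(B(x,h))\le1\le L^2h^4N(\bar B(x,h)).$$
Taking $z=x$ and $\rho=h(x)$ in (2.3) gives
$$r_+(x)\ge\tfrac15L^2h^4(x).\tag{3.3}$$

Let $r_{\rm in}(x)$ and $r_{\rm out}(x)$ be the suprema in (2.3) over centres $z\in\Omega$ and $z\notin\Omega$ respectively. Then $r_+=\max(r_{\rm in},r_{\rm out})$. The second quantity is small if the design is rich near the boundary, whatever happens elsewhere. Specifically,
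$$r_{\rm out}(x)\le16A^2s^2\quad\text{if}\quad A^2s^2N(\bar B(\xi,s))\ge1\ \text{ for all }\xi\in\partial\Omega.\tag{3.4}$$
To see this, take $z\notin\Omega$ and put $a=K_{z,\rho}(x)$. If $a\le4As$, then $F\le a^2\le16A^2s^2$. Otherwise, the segment from $x$ to $z$ contains a point $\xi\in\partial\Omega$, and $K_{z,\rho}(\xi)\ge a$. The kernel is $2A$-Lipschitz on $\Omega$, so it is at least $a/2$ on $\bar B(\xi,s)\cap\Omega$. Hence $F\le4/N(\bar B(\xi,s))\le4A^2s^2$.

## 4. Global Properties

Write $R(\tilde m)=\sup_{m\in\mathcal M}E\int(\tilde m-m)^2$. Let $\mathcal R_+$ be its infimum over non-negative smoothers, and $\mathcal R$ its infimum over all estimators. Both refer to the given design. The interior and boundary terms are
$$\mathcal I=L^2\int h^4(x)\,dx,\qquad \mathcal B=\int r_{\rm out}(x)\,dx.$$

The key step is to replace each kernel by a smooth function lying below it. With $s=|t-z|$, put
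$$H_{z,\rho}(t)=\begin{cases}\frac L2(\frac12\rho^2-s^2),&s\le\rho/2,\\[2pt] \frac L2(\rho-s)_+^2,&s\ge\rho/2,\end{cases}
\qquad r_0(x)=\sup_{z\in\Omega,\ \rho>0}\frac{H^2_{z,\rho}(x)}{1+\|K_{z,\rho}\|^2}.$$
The function $H_{z,\rho}$ is $C^1$, and $0\le H_{z,\rho}\le K_{z,\rho}$. Its gradient has length at most $Ls$, and on each piece its Hessian has eigenvalues in $[-L,L]$. So $H_{z,\rho}\in\mathcal M$ when $z\in\Omega$.

Define
$$C_d=\begin{cases}2^{2+d/2},&d\le4,\\ (1+d/4)^2(1+4/d)^{d/2},&d\ge4,\end{cases}$$
which is of order $d^2$. The following three facts are derived in the Appendix. First,
$$\int r_{\rm in}\le C_d\int r_0\le\tfrac94C_d\,\mathcal I.\tag{4.1}$$
Second, $\hat m$ is nearly the best non-negative smoother:
$$\mathcal R_+\le R(\hat m)\le\int r_+\le9d\,\mathcal R_+.\tag{4.2}$$
Third, for independent normal errors and an absolute constant $c>0$,
$$\mathcal R\ge c\,d^{-6}\,\mathcal I.\tag{4.3}$$

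Combining these with (3.3) gives the main result. *Under (2.2), for every design and every $n$,*
$$\frac1{9d}\max\Big(\frac{\mathcal I}5,\ \mathcal B\Big)\le\mathcal R_+\le R(\hat m)\le\tfrac94C_d\,\mathcal I+\mathcal B.\tag{4.4}$$
*If the errors are also independent and normal, then for an absolute constant $C$,*
$$\max\Big(\mathcal R,\ \frac{\mathcal B}{9d}\Big)\le\mathcal R_+\le R(\hat m)\le C\,d^8\,\mathcal R+\mathcal B.\tag{4.5}$$
The constants do not depend on the design, the variances, $n$, $A$, $L$ or $\Omega$.

For later use, suppose that $\Omega$ and $L$ are fixed and the variances are bounded away from zero. Then $\int N(B(x,\eta))dx=O(n\eta^d)$. If $\eta$ is a small multiple of $n^{-1/(d+4)}$, Markov's inequality gives $h\ge\eta$ on at least half of $\Omega$. Thus, for every design,
$$\mathcal I\ge c'\,n^{-4/(d+4)}.\tag{4.6}$$

## 5. Comparison with Smoothers Having Signed Weights

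Much smaller constants are available if the worst case is taken at each point before integrating. Let
$$r(x)=\inf_{w\in\mathbb R^n}\ \sup_{m\in\mathcal M}E\Big\{\sum_iw_iy_i-m(x)\Big\}^2.$$
This is a lower bound for every local linear smoother with a non-random bandwidth, global or local.

For any $w$ and $m$, the Cauchy–Schwarz inequality gives
$$m^2(x)\le\Big[\Big\{m(x)-\sum w_im(x_i)\Big\}^2+\sum w_i^2\sigma_i^2\Big](1+\|m\|^2).$$
Taking $m=H_{z,\rho}$ shows that $r\ge r_0$. Therefore, by (3.2) and (4.1), *under (2.2),*
$$\int\sup_{m\in\mathcal M}MSE\{\hat m(x)\}\,dx\le C_d\int r(x)\,dx+\mathcal B.\tag{5.1}$$

The constant is close to the best possible. Define
$$c_d=\frac{\int_0^1(1-s^2)^2s^{d-1}ds}{\int_0^1\min\{(1-s)^4,\frac14(1-s^2)^2\}\,s^{d-1}ds}.$$
In the Appendix we give designs with one spherical gap for which $\mathcal R_+$ is bounded away from zero and
$$\mathcal B\to0,\qquad\liminf_{n\to\infty}\frac{\mathcal R_+}{\int r}\ge c_d>\frac{C_d}{1.39}.\tag{5.2}$$
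So no non-negative smoother satisfies (5.1) for all designs with a constant below $c_d$. For curves, the best constant lies between $36/7\approx5.14$ and $4\sqrt2\approx5.66$. In general it is of exact order $d^2$.

At a point $x$ of the gap $B(0,1)$ in this example, the ratio of the pointwise risks is asymptotically at least $\{(1+|x|)/(1-|x|)\}^2$. Integration is therefore essential in (5.1).

## 6. Curves on the Unit Interval

For $\Omega=[0,1]$ the boundary term can be replaced by a simple integral. Put
$$G_0(s)=\min\Big\{A^2s^2,\frac1{N([0,s])}\Big\},\qquad G_1(s)=\min\Big\{A^2s^2,\frac1{N([1-s,1])}\Big\},$$
and $\mathcal J=\int_0^1(G_0+G_1)$. *Under (2.2), for every design and with absolute constants,*
$$R(\hat m)\asymp\mathcal R_+\asymp\mathcal I+\mathcal J.\tag{6.1}$$
For independent normal errors, (4.3) shows that these quantities are also of the order of $\mathcal R+\mathcal J$. Non-negativity then costs only a constant factor if and only if $\mathcal J=O(\mathcal R)$.

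For the next two examples, fix $A$ and $L$, and let the errors be independent and normal with variances between two positive constants.

Suppose first that each end interval of length $s$ contains at least $c_1ns^{7/4}-c_2$ design points, where $c_1>0$. Splitting the integral at $s=n^{-4/15}$ gives $\mathcal J=O(n^{-4/5})$. By (4.6), $\hat m$ is minimax in order among all estimators, however irregular the rest of the design is.

Next, say that the design is *generated by* a density $f$ if each interval $E$ contains $n\int_Ef+O(1)$ points, uniformly in $E$. Let $f(x)\asymp|x-x_*|^\alpha$ with $\alpha>0$. Then
$$h(x)\asymp\{n(|x-x_*|+n^{-1/(5+\alpha)})^\alpha\}^{-1/5}.$$
So $\mathcal I$ is of order $n^{-4/5}$, $n^{-4/5}\log n$ or $n^{-5/(5+\alpha)}$ according as $\alpha$ is below, at or above $5/4$. If $x_*$ is interior, then $\mathcal J=O(n^{-1}\log n)$, and $\hat m$ is minimax in order for every $\alpha$. If $x_*$ is an end point, then $\mathcal J\asymp n^{-3/(3+\alpha)}$. In that case non-negative smoothers attain $n^{-4/5}$ exactly when $\alpha\le3/4$.

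We now return to Chen's setting, with a fixed curve and uncorrelated errors. Let $m\in C^2[0,1]$, let the design be generated by $f$, and let $\sigma_i^2=\sigma^2(x_i)$, where $f$ and $\sigma^2$ are continuous and positive. Compute $\hat m(x)$ with $A=n$ and $L=L(x)$, where $L(\cdot)$ is continuous, positive and at least $|m''|$. Then
$$\sup_x|Bias\{\hat m(x)\}|=O(n^{-2/5}),\qquad
\limsup_{n\to\infty}n^{4/5}MISE(\hat m)\le\frac{15^{4/5}}{20}\int\Big(\frac{\sigma^2}f\Big)^{4/5}L^{2/5}.\tag{6.2}$$
Thus $\hat m$ is free of boundary bias in Chen's sense. As $L$ decreases to $|m''|$, the bound tends to the familiar constant of the variable bandwidth local linear smoother (Fan and Gijbels (1992)).

The optimal constant in equation (5.4) of Chen (2000) is
$$\tfrac54(2\sqrt\pi)^{-4/5}\Big[\int\frac{\sigma^2}{f\sqrt{x(1-x)}}\Big]^{4/5}\Big[\int x^2(1-x)^2(m'')^2\Big]^{1/5}.$$
By Hölder's inequality, the product of the last two factors is at least $\int(\sigma^2/f)^{4/5}|m''|^{2/5}$. Hence, for every $m$ with $m''\not\equiv0$, the choice $L=|m''|+\varepsilon$ with small $\varepsilon$ gives less than $0.961$ times Chen's constant. For a quadratic curve, a uniform design and constant variance, the factor is about $0.76$. Both sides of this comparison use oracle tuning, which is local for $\hat m$ and global for Chen's smoother.

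## 7. Extensions to Surfaces on Polytopes

Let $\Omega$ be a convex polytope, such as a cube or a simplex, and fix $A$ and $L$. *Suppose that (2.2) holds, that the variances are bounded above, and that every point of $\Omega$ is within $O(n^{-1/d})$ of a design point. Then*
$$R(\hat m)=O\big(n^{-4/(d+4)}+n^{-3/d}\big).\tag{7.1}$$
The bound is $O(n^{-4/(d+4)})$ exactly when $d\le12$. By (4.3) and (4.6), this rate is optimal for independent normal errors with variances bounded away from zero. No design density is needed.

The second term cannot be removed. Shrinking any such design slightly towards an interior point gives another such design, lying at distance at least $\delta\asymp n^{-1/d}$ from the hyperplane of a given facet. Let $m(t)$ be $A$ times the distance of $t$ from that hyperplane, minus $A\delta$. Then all $m(x_i)\ge0$, so every non-negative smoother has non-negative expectation. Its MISE is therefore at least $\int\min(m,0)^2\asymp n^{-3/d}$. For $d\ge13$, no non-negative smoother attains $n^{-4/(d+4)}$ on these designs.

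## Appendix

**Derivation of (3.2).**

The kernels in (2.3) that are positive at $x$ are the functions $q_+$, where
$$q(t)=a+g\cdot(t-x)-\tfrac L2|t-x|^2,\qquad a>0,\quad g=L(z-x),\quad |g|\le A.\tag{A.1}$$
In these terms $F=a^2/(1+\|q_+\|^2)$, which tends to zero as $a\to0$. As $a\to\infty$, uniformly in $g$,
$$1/F=N(\Omega)+2a^{-1}\sum_i\sigma_i^{-2}\{g\cdot(x_i-x)-\tfrac L2|x_i-x|^2\}+O(a^{-2}).$$
For $g=0$ the sum is negative, by (2.2)(iii). So $\sup F$ exceeds the limit at $a=\infty$, and is attained.

At a maximiser, put $S=\|q_+\|^2$ and $W=\sum\sigma_i^{-2}q_+(x_i)$. The function $F$ is $C^1$ in $(a,g)$. Differentiating in $a$ gives $aW=1+S$, so $W>0$.

Let $w$ be the weights in (2.4). The gradient of $F$ in $g$ is a negative multiple of $\mu_1$. Optimality over the ball $|g|\le A$ therefore gives $g\cdot\mu_1=-A|\mu_1|$. In particular, $\mu_1=0$ if $|g|<A$.

With $\beta=A|\mu_1|+\frac L2\mu_2$, we obtain
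$$S=W\sum_iw_iq(x_i)=W(a-\beta),\qquad\text{so that}\qquad W\beta=1.\tag{A.2}$$
The variance is $S/W^2$. Hence $U(w,x)=(1+S)/W^2=a^2/(1+S)=r_+(x)$.

For any other probability vector $w'$, with corresponding $\beta'$,
$$a\le\beta'+\sum_iw_i'q_+(x_i)\le U(w',x)^{1/2}(1+S)^{1/2}.$$
So $U(w',x)\ge r_+(x)$, which proves (3.2). Finally, $U$ is jointly continuous and strictly convex in $w$. Its minimiser over the compact set of probability vectors is thus unique and continuous in $x$.

**Derivation of (4.1).**

We first show that, for $0<\gamma<1$ and any family of balls with centres $z_k\in\Omega$,
$$\Big|\Omega\cap\bigcup_kB(z_k,s_k)\Big|\le\gamma^{-d}\,\Big|\Omega\cap\bigcup_kB(z_k,\gamma s_k)\Big|.\tag{A.3}$$
In the whole space this is a known inequality of Kneser–Poulsen type, and the use of power cells is standard; see Csikós (1998). We include a proof for convex $\Omega$.

By Lindelöf's theorem and monotone convergence, we may take the family to be finite. For $x$ in the set on the left, let $k(x)$ be the first index minimising $|x-z_k|^2-s_k^2$. Then $x\in B(z_{k(x)},s_{k(x)})$. Adding the defining inequalities at two points gives
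$$(x-x')\cdot(z_{k(x)}-z_{k(x')})\ge0.$$
The map $T(x)=\gamma x+(1-\gamma)z_{k(x)}$ therefore satisfies $(x-x')\cdot\{T(x)-T(x')\}\ge\gamma|x-x'|^2$, and is injective. It multiplies volume by $\gamma^d$ on each set where $k(x)$ is constant. By convexity, its image lies in the set on the right. This proves (A.3).

Next let $0<\theta\le1/2$ and $\gamma^2=1-\theta$. We claim that
$$H_{z,\rho}\{z+\gamma(x-z)\}\ge\theta K_{z,\rho}(x).\tag{A.4}$$
We may assume $s=|x-z|\le\rho$. If $\gamma s\ge\rho/2$, the claim follows from
$$(\rho-\gamma s)^2-\theta(\rho^2-s^2)=(\gamma\rho-s)^2.$$
If $\gamma s\le\rho/2$, it reads $\rho^2/2-\gamma^2s^2\ge\theta(\rho^2-s^2)$. This inequality is linear in $s^2$. It holds at $s=0$ because $\theta\le1/2$, and at $\gamma s=\rho/2$ by the first case.

Fix $u>0$. For each $z\in\Omega$ and $\rho>0$, the set $\{x\in\mathbb R^d:F(x;z,\rho)>u\}$ is an open ball with centre $z$, possibly empty. By (A.4), $r_0>\theta^2u$ on the concentric ball of $\gamma$ times the radius. So (A.3) gives
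$$|\{x\in\Omega:r_{\rm in}>u\}|\le(1-\theta)^{-d/2}\,|\{x\in\Omega:r_0>\theta^2u\}|.$$
Integrating in $u$ gives $\int r_{\rm in}\le\theta^{-2}(1-\theta)^{-d/2}\int r_0$. The choice $\theta=\min\{1/2,4/(d+4)\}$ yields $C_d$.

It remains to show that $r_0(x)\le\frac94L^2h^4$, where $h=h(x)$. Let $\tau=\rho-|x-z|>0$. Then $H_{z,\rho}(x)\le L\tau^2/2$, which settles the case $\tau^2\le3h^2$. By the triangle inequality,
$$K_{z,\rho}(t)\ge\tfrac L2(\tau^2-|t-x|^2)\qquad\text{for }|t-x|\le\tau.$$
So if $\tau^2>3h^2$, then $K_{z,\rho}\ge L\tau^2/3$ on $\bar B(x,h)$. The ratio defining $r_0$ is then at most $9/\{4N(\bar B(x,h))\}\le\frac94L^2h^4$.

**Derivation of (4.2).**

Only the last inequality needs proof. Take a non-negative smoother with maximal MISE $R<\infty$. As $\mathcal M$ contains all constants, its weights sum to one almost everywhere. Taking $m$ to be $A$ times each coordinate function in turn gives $A^2\int|\mu_1|^2\le dR$.

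Now take $m(t)=\frac L2|t-t_0|^2$ with $t_0\in\Omega$, which belongs to $\mathcal M$. The bias is $\frac L2\mu_2+L(x-t_0)\cdot\mu_1$, so
$$A|\mu_1|+\tfrac L2\mu_2\le|Bias|+2A|\mu_1|.$$
By (3.2) and Minkowski's inequality,
$$\Big(\int r_+\Big)^{1/2}\le\Big(\int U\Big)^{1/2}\le(1+2\sqrt d)R^{1/2}\le3(dR)^{1/2}.$$

**Derivation of (4.3).**

If $h_0\ge D$, then $h=h_0$ on $\Omega$ and $\mathcal I=|\Omega|/N(\Omega)$. The minimax risk for estimating an unrestricted constant is $1/N(\Omega)$, so $\mathcal R\ge\mathcal I$.

Otherwise $h\le D$ on $\Omega$. We apply Assouad's method (see Tsybakov (2009)) on a Whitney-type partition. Take the half-open dyadic cubes of side at most $2^{k_0}$, where $2^{k_0}>D$, and translate them by a vector uniform on $[0,2^{k_0})^d$. Select the maximal cubes $Q$ that meet $\Omega$ and satisfy $\operatorname{diam}Q<\inf_{Q\cap\Omega}h$. They are disjoint, finite in number, and cover $\Omega$. The parent of $Q$ fails the condition and $h$ is 1-Lipschitz, so
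$$h(x)/4\le\operatorname{diam}Q<h(x)\qquad\text{for }x\in Q\cap\Omega.\tag{A.5}$$

For a cube $Q$ of side $s$, put $\varepsilon_Q=s/(8d)$, and let $Q'$ be the concentric closed cube of side $s-2\varepsilon_Q$. At a fixed dyadic scale, a given point lies outside the inner cubes with probability at most $1/4$. By (A.5), only two scales are possible for each point. Hence there is a translation for which
$$\sum_Q\int_{Q'\cap\Omega}h^4\ge\tfrac12\int h^4.\tag{A.6}$$

Fix this translation. With $\Delta(t)=\operatorname{dist}^2(t,Q')$, define
$$\psi_Q=\tfrac18L\varepsilon_Q^2\,(1-\Delta/\varepsilon_Q^2)_+^2.$$
Since $Q'$ is convex, $\nabla\Delta$ is Lipschitz, $|\nabla\Delta|^2=4\Delta$, and $0\le\nabla^2\Delta\le2I$ almost everywhere. Thus $\psi_Q$ has a Lipschitz gradient of length at most $L\varepsilon_Q/2\le A$, and its Hessian lies between $-LI/2$ and $LI$ almost everywhere. It vanishes outside the interior of $Q$. So $\sum_Q\tau_Q\psi_Q\in\mathcal M$ for all signs $\tau_Q=\pm1$. Also, for $x\in Q\cap\Omega$, (A.5) gives
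$$\|\psi_Q\|^2\le L^2h^4(x)N(B(x,h(x)))\le1.$$

Let the signs be independent and uniform. Even when the other signs are known, any test of $\tau_Q$ errs with probability at least $\Phi(-\|\psi_Q\|)\ge\Phi(-1)$, where $\Phi$ is the standard normal distribution function. On $Q'$ we have $m=\tau_QL\varepsilon_Q^2/8$, and an estimate of the wrong sign has error at least $L\varepsilon_Q^2/8$. Therefore
$$\mathcal R\ge\Phi(-1)\sum_Q(L\varepsilon_Q^2/8)^2\,|Q'\cap\Omega|.$$
By (A.5), $\varepsilon_Q\ge h(x)/(32d^{3/2})$ on $Q\cap\Omega$. Now (4.3) follows from (A.6).

**Derivation of (5.2).**

Let $\Omega=\bar B(0,2)$ and $\sigma_i=1$. Take as design the first $n$ terms of a sequence that lies in the shell $1<|t|<2$ and is dense there. By compactness, for each $s>0$ the condition in (3.4) holds for large $n$. Thus $\mathcal B\to0$.

The function $m(t)=\frac L2(|t|^2-1)$ belongs to $\mathcal M$ and is positive at all design points. Every non-negative smoother therefore has bias at least $\frac L2(1-|x|^2)$ for $|x|<1$, and
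$$\mathcal R_+\ge\tfrac14L^2\int(1-|x|^2)_+^2\,dx.\tag{A.7}$$

Now fix $\xi$ in the closed shell, and take a regular simplex in the open shell within distance $\varepsilon$ of $\xi$. Averages of the responses over slowly shrinking neighbourhoods estimate $m$ at its vertices with maximal mean squared error tending to zero. The affine interpolant of the exact vertex values gives $m(\xi)$ and $\nabla m(\xi)$ with error $O(\varepsilon)$, uniformly over $\mathcal M$. So both quantities have linear estimators whose maximal mean squared errors tend to zero. In particular, $r(x)\to0$ for $|x|\ge1$.

For $|x|<1$ we use two approximations to $m(x)$. The tangent plane at a nearest point of the unit sphere has error at most $\frac L2(1-|x|)^2$. Alternatively, take a chord of that sphere with end points $x\pm v$, and put $\phi(s)=m(x+sv)$. Such a chord exists for $d\ge2$, and $|v|^2=1-|x|^2$. Then
$$\tfrac12\{\phi(1)+\phi(-1)\}-\tfrac14\{\phi'(1)-\phi'(-1)\}-\phi(0)=\tfrac12\int_{-1}^1(\tfrac12-|s|)\phi''(s)\,ds,$$
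which is at most $\frac L4(1-|x|^2)$ in absolute value.

The same bound holds for $d=1$. Linear interpolation between $-1$ and $1$ has error $\int_{-1}^1\Lambda m''$, where $\Lambda$ is the tent function with peak $p=(1-x^2)/2$ at $x$. Subtracting $\frac p2\{m'(1)-m'(-1)\}$ leaves an error of at most $L\int_{-1}^1|\Lambda-p/2|=Lp/2$.

Consequently, in every dimension,
$$\limsup_{n\to\infty}r(x)\le\tfrac14L^2\min\{(1-|x|)^4,\tfrac14(1-|x|^2)^2\},\qquad|x|<1.$$
Using a single observation shows that $r\le A^2D^2+1$. Fatou's lemma and (A.7) now give the lower limit $c_d$ in (5.2).

Direct integration gives $c_1=36/7$, $c_2>6.9$ and $c_3>9.3$, so $C_d<1.39c_d$ for $d\le3$. In general, replacing the minimum by $(1-s)^4$ gives $c_d\ge(d+1)(d+3)/3$. For $d\ge4$, expansion in powers of $1/(d+2)$ gives
$$\log\frac{16\,C_d}{(d+1)(d+3)}=2+\sum_{k\ge1}\frac1{k(d+2)^{2k}}\Big(1-\frac{4^k}{2k+1}\Big)<2.$$
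Hence $C_d/c_d<3e^2/16<1.39$.

**Derivation of (6.1).**

Consider a kernel in (2.3) with centre $z<0$ and value $a>0$ at $x$. It is non-increasing and $2A$-Lipschitz on $[0,1]$. So it is at least $a/2$ on $[0,s]\cap\Omega$, where $s=x+a/(4A)$. Thus
$$F\le\min\{a^2,4/N([0,s])\}\le16\sup_{s\ge x}G_0(s).$$

Let $s_0=\sup\{s>0:A^2s^2N([0,s])\le1\}$. The function $G_0$ equals $A^2s^2$ below $s_0$, is non-increasing above $s_0$, and never exceeds $A^2s_0^2$. If $s_0\le1$, then
$$\int_0^1\sup_{s\ge x}G_0(s)\,dx\le A^2s_0^3+\int_{s_0}^1G_0\le3\int_0^1G_0.$$
If $s_0>1$, the left side is at most $A^2s_0^2=1/N(\Omega)\le\mathcal I$. Centres $z>1$ are handled by symmetry. Therefore $\mathcal B\le48\mathcal J+32\mathcal I$.

Conversely, for $0<x\le1/2$ take $a=Ax$ and $g=-A$ in (A.1). Then $q_+\le2Ax$ on $[0,2x]$, and $q_+=0$ beyond $2x$. So
$$r_+(x)\ge\frac{A^2x^2}{1+4A^2x^2N([0,2x])}\ge\tfrac18G_0(2x).$$
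Together with the symmetric bound, this gives $\int r_+\ge\mathcal J/16$. Now (6.1) follows from (4.2) and (4.4).

**Derivation of (7.1).**

Triangulate $\Omega$, and group the points of each simplex according to their largest barycentric coordinate. Within a group, use the other $d$ barycentric coordinates $u_1,\dots,u_d$ as affine coordinates. There is $\kappa>0$ such that, for $x$ in the group, $\Omega$ contains every point whose coordinates are non-negative and differ from those of $x$ by at most $\kappa$.

Let $\eta=n^{-1/(d+4)}$. Let $\delta$ be a fixed multiple of $n^{-1/d}$, so large that each coordinate cube of side $\delta$ in $\Omega$ has a design point in its interior. For large $n$, we have $\delta\le\eta\le\kappa/2$.

Given $x$ with coordinates $u_j$, let $x'$ have coordinates $u_j'=\max(u_j,\delta)$. Put $l_j=\min(u_j',\eta)$, and let $\chi$ be the indicator of $\min_ju_j<\delta$. The $2^d$ coordinate boxes with vertex $x'$ and sides $l_j$ all lie in $\Omega$. For any $q$ in (A.1), one of them satisfies $g\cdot(t-x')\ge0$ throughout. On that box,
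$$q\ge a-C(A\delta\chi+L\eta^2).$$
The box contains at least $\prod_jl_j/(2\delta)$ design points. Hence either $a\le2C(A\delta\chi+L\eta^2)$, or $\|q_+\|^2\ge ca^2\prod_j(l_j/\delta)$. As $(\delta/\eta)^d\asymp\eta^4$, we conclude that
$$r_+(x)\le C\Big\{A^2\delta^2\chi+L^2\eta^4+\eta^4\prod_j\big(1+\eta/u_j'\big)\Big\},\tag{A.8}$$
where $C$ does not depend on $A$, $L$, $x$ or $n$.

Finally, $\int\chi=O(\delta)$, and
$$\int_0^1\{1+\eta/\max(u,\delta)\}\,du=1+O(\eta\log n).$$
Integrating (A.8) over the finitely many groups gives (7.1).

**Derivation of (6.2).**

The identity $\min_wU=r_+$ and the bound (A.8) are pointwise, so they apply with $L=L(x)$. With $d=1$ and $A=n$, (A.8) becomes
$$r_+(x)\le C\big[n^{-4/5}+\{1+n\min(x,1-x)\}^{-1}\big].\tag{A.9}$$
In particular, $|\mu_1|\le r_+^{1/2}/A=O(n^{-1})$.

We next bound the range of the weights. By (A.2), $\frac L2\sum\sigma_i^{-2}q_+(x_i)|x_i-x|^2\le1$. Suppose that a design point at distance $\tau$ from $x$ has positive weight. Then $q$ is positive at both ends of the segment joining them, and $q''=-L$. So $q\ge L\tau^2/9$ on the middle third of the segment, which contains at least $cn\tau-C$ design points. Thus $\tau^4(cn\tau-C)=O(1)$, and $\tau=O(n^{-1/5})$ uniformly in $x$.

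Taylor's theorem and the uniform continuity of $m''$ now give
$$|Bias\{\hat m(x)\}|\le\sup|m'|\,|\mu_1|+\tfrac12\{L(x)+o(1)\}\mu_2.$$
This is $O(n^{-2/5})$, and it also shows that $MSE\{\hat m(x)\}\le\{1+o(1)\}r_+(x)$ uniformly in $x$.

Fix $x\in(0,1)$, and put
$$\eta=\Big\{\frac{15\sigma^2(x)}{L^2(x)\,nf(x)}\Big\}^{1/5},\qquad v_i=\frac{x_i-x}\eta,\qquad S_j=\sum_i(1-v_i^2)_+v_i^j.$$
Consider the local linear weights
$$w_i=(1-v_i^2)_+\frac{S_2-S_1v_i}{S_0S_2-S_1^2}.$$
Riemann sums give $S_0\sim\frac43n\eta f(x)$, $S_1=o(S_0)$ and $S_2\sim S_0/5$. For large $n$, therefore, $w$ is a probability vector. It has $\mu_1=0$, $\mu_2\sim\eta^2/5$, and variance asymptotic to $3\sigma^2(x)/\{5n\eta f(x)\}$. Hence
$$r_+(x)\le U(w,x)\sim\frac{L^2(x)\eta^4}{20}=\frac{15^{4/5}}{20}\,L^{2/5}(x)\Big\{\frac{\sigma^2(x)}{nf(x)}\Big\}^{4/5}.$$
The second term in (A.9) has integral $O(n^{-1}\log n)$. After it is subtracted, $n^{4/5}r_+$ is bounded above, and Fatou's lemma completes the derivation.
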